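# Understanding the failure of margin maximization on noiseless halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin maximization is the usual explanation for why overparameterized classifiers generalize. For two-layer ReLU networks with one-dimensional inputs, it is known to succeed on every distribution labeled by a narrow network, however small the margin. We show that this guarantee breaks down in dimension two. We construct a fixed distribution in the plane, labeled without noise by a halfplane, on which *globally* max-margin networks are inconsistent. At every large sample size $n$, with probability at least $1/2-o(1)$, all of them have test error at least $1/2-\varepsilon$ and $\Omega(n)$ linear regions. We then determine when the same failure affects the hard-margin SVM in Hilbert space. If the mass within distance $t$ of the separator is $O(t^\beta)$, the SVM is always consistent if and only if $\beta\ge1$, and its worst-case error is then $\Theta(n^{-(\beta-1)/(\beta+1)})$. This is polynomially slower than the Perceptron.

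## 1 Introduction

A classifier with more parameters than it needs must choose among many perfect fits of its training data. Under the logistic loss, this choice is governed by the margin. Gradient descent on a linear model converges in direction to the hard-margin SVM (Soudry et al., 2018). Gradient flow on a ReLU network that has fit the data approaches a KKT point of the max-margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020). Minimizers of the loss with vanishing weight decay approach the global optima of that problem (Wei et al., 2019).

This bias explains generalization when the margin is large. But the two classes need not be separated by a gap, and then the margin shrinks as data arrive, possibly fast enough to make margin bounds vacuous. There is evidence that margin maximization succeeds anyway. A linear classifier in $\mathbb R^d$ is protected by its dimension. More remarkably, Safran et al. (2022) prove that on univariate data labeled by a network of width $r$, the KKT points of arbitrarily wide networks have at most $32r+67$ linear regions. They deduce a generalization bound in which neither the width nor the margin appears.

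To our knowledge, it has remained open whether any such guarantee holds in higher dimensions, even for the global optimum and a linear target. Our goal is to settle this question. The answer is negative: already in the plane, the error need not tend to zero.

**Our contributions.**

1. We give a fixed planar distribution, labeled by a halfplane, on which every max-margin network is about as inaccurate as a coin flip with probability at least $1/2-o(1)$. The networks have $\Omega(n)$ linear regions. Both conclusions of Safran et al. therefore fail in dimension two.
2. For the hard-margin SVM in Hilbert space, we find the exact threshold $\beta=1$ for consistency under a margin condition with exponent $\beta$. Below it, the error can stay arbitrarily close to one. The standard margin bound gives consistency only for $\beta>2$.
3. We prove matching upper and lower bounds on the worst-case error of the SVM for every $\beta\ge1$.

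## 2 Related Work

**Max-margin networks.** Univariate norm minimizers are well understood (Savarese et al., 2019; Safran et al., 2022; Drabik et al., 2026). In higher dimensions, guarantees rely on a gap between the classes or on special structure in the data (Brutzkus et al., 2018; Chizat & Bach, 2020; Lyu et al., 2021). Frei et al. (2023) ask whether KKT networks generalize as well as max-margin linear classifiers on data separable with a margin. We study the regime without a margin, where we show that even the global optimum does not.

**Known failures.** Kornowski et al. (2023) prove inconsistency of univariate max-margin networks under label noise. Ardeshir et al. (2023) show that minimum-norm networks can ignore the one-dimensional structure of a target and need more samples as a result, but on a finite domain. Telgarsky (2012) gives noiseless planar data on which max-margin linear classifiers have unbounded convex risk, although their classification error vanishes. We obtain non-vanishing classification error with no noise and a fixed distribution.

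**Hard-margin SVMs.** For inputs in the unit ball, the best general bound has order $\|\hat w\|^2/n$; see Hanneke & Kontorovich (2026) for its sharp high-probability form. Shamir (2021) shows that gradient methods do not overfit when the distribution has a margin.

**Techniques.** Nagarajan et al. (2021) show that a separating feature which is small on some points tilts the max-margin classifier towards a spurious feature. They call this a geometric skew and use it to explain errors under distribution shift. Our lower bounds use this tilt to create errors on the training distribution itself. For the SVM we combine it with memorization coordinates, as in Sagawa et al. (2020). Our upper bounds use leave-one-out inequalities of the type found in Jaakkola & Haussler (1999) and Vapnik & Chapelle (2000). For networks, we use the convex formulation of Bach (2017) and a dual certificate of the kind used in sparse deconvolution (Duval & Peyré, 2015).

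## 3 Noiseless halfspace tasks

**Notations.** The learner receives $n$ independent draws $(x_i,y_i)$ from a distribution $\mathcal D$, with $y_i\in\{-1,1\}$. The error of a classifier is $L(f)=\Pr_{\mathcal D}[yf(x)\le0]$. We write $[t]_+=\max(t,0)$ and $\tilde x=(x,1)$. Superscripts denote coordinates, and $|\cdot|$ is the Euclidean norm. All our tasks have bounded inputs and a unit vector $w^\star$ with $y\langle w^\star,x\rangle>0$ almost surely.

**The two learners.** A *max-margin network* is a function $f(x)=\sum_{j=1}^k a_j[\theta_j\cdot\tilde x]_+$, of any width $k\ge n+1$, whose parameters globally solve

$$\min\ \sum_j \big(a_j^2+|\theta_j|^2\big)\quad\text{subject to}\quad y_if(x_i)\ge1\ \text{ for all } i.$$

In dimension one this is the problem studied by Safran et al. The *SVM* $\hat w$ minimizes $\|w\|$ subject to $y_i\langle w,x_i\rangle\ge1$ for all $i$.

**Why is failure hard to produce in these tasks?** A small margin requires points near the separator. But such points have vanishing mass, so errors on them do not prevent consistency. The errors must fall far from the separator, where the sample is dense and every sample point is classified correctly. The decision boundary therefore has to weave between the sample points. It must do so at minimum norm, although a network with two neurons has zero error.

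## 4 Failure of ReLU networks in the plane

The label is the sign of the vertical coordinate. Almost all the mass lies on a short, slightly concave arc at height about $1$. The rest lies on two short slanted segments that cross the horizontal axis at $(\pm1,0)$.

The norm of the network is dictated by the closest pair of opposite labels on each segment. Since the segments are slanted, it is cheapest to separate these pairs with help from the horizontal coordinate. This raises the negative region into a roof above the axis. We place the arc across the top of the roof. The close pairs push the roof up and the arc points hold it down, so the decision boundary is pressed against the arc.

The key step shows that an arc point with dual weight $\alpha_i$ keeps the kinks of positive neurons at a distance proportional to $\alpha_i$. Between these kinks the network is concave along the arc, and it turns negative just beside the support vectors. The misclassified length is thus bounded below in terms of the *total* dual weight on the arc, which does not decrease with $n$.

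**Theorem 1 (informal).** *For every $\varepsilon>0$ there is a planar distribution, labeled by a halfplane, such that with probability at least $1/2-o(1)$ every max-margin network has error at least $1/2-\varepsilon$ and at least $n/200$ linear regions. Along a subsequence of sample sizes, this probability tends to one.*

The full statement and proof are in App. A.1. In particular, the expected error is at least $1/4-\varepsilon$ for all large $n$, however ties between optima are broken. On the same data, the linear SVM has expected error $O(1/n)$. Padding the inputs with zeros gives the result in every dimension $d\ge2$, since an optimal network puts no weight on the new coordinates.

## 5 Failure of linear classifiers in Hilbert space

In infinite dimensions, a linear classifier can also fit each sample point separately. Suppose that rare hard points, of margin $\delta$, force a weight of order $1/\delta$ onto a feature that is misleading for the easy points. If there are $k$ easy training points of margin $t$, their constraints can correct this tilt only when $kt\gtrsim1/\delta$. Otherwise the SVM memorizes them and misclassifies fresh ones.

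This comparison gives the exact worst-case behavior. Let $\mathcal P_\beta$ be the set of distributions on the unit ball of $\ell^2$ for which some unit vector $w^\star$ satisfies

$$\Pr[y\langle w^\star,x\rangle\le t]\le(8t)^\beta\quad\text{for all }t>0.$$

**Theorem 2 (informal).** *The SVM is consistent for every distribution in $\mathcal P_\beta$ if and only if $\beta\ge1$. In that case its worst-case expected error is $\Theta(n^{-(\beta-1)/(\beta+1)})$. For $\beta<1$, its limiting error can be arbitrarily close to one.*

The full statement and proof are in App. A.2. Since $\|\hat w\|$ can have order $n^{1/\beta}$, the standard bound gives only $n^{-(\beta-2)/\beta}$. That is weaker for every $\beta$ and vacuous for $\beta\le2$.

**Broader implications.** These tasks are learnable for every $\beta>0$. For any $t>0$, one pass of the Perceptron makes at most $(1+\Delta)^2/t^2$ mistakes, where $\Delta^2=\sum_i[t-y_i\langle w^\star,x_i\rangle]_+^2$ (Freund & Schapire, 1999). A random iterate therefore has expected error at most $2/(nt^2)+2(8t)^\beta$. The best $t$ gives $O(n^{-\beta/(\beta+2)})$, which beats the worst-case rate of the SVM by a power of $n$. Since the SVM is the limiting direction of gradient descent on the logistic loss, training to convergence can overfit noiseless, linearly separable data.

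## 6 Conclusions and future work

Without a margin assumption, margin maximization in two-layer ReLU networks learns halfspaces in dimension one and in no higher dimension. For the SVM in Hilbert space, we have located the threshold for consistency and the exact worst-case rate.

Our planar distributions are supported on curves and have margin exponent below $1/2$. We do not determine the critical exponent for networks, or whether failure is possible under a bounded density. Theorem 1 also concerns global optima. Gradient flow may select a different KKT point, and it remains to understand whether that choice can protect it.

## A Proofs

### A.1 Proof of Theorem 1 on ReLU networks

**Theorem 3 (full form of Theorem 1).** *Let $0<\varepsilon\le1/4$. Call a sample of size $n$ bad if every max-margin network for it has error at least $1/2-\varepsilon$ and at least $n/200$ linear regions. Among distributions on the disc of radius $2$ with $yx^{(2)}>0$ almost surely:*

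*(a) there is one with $\liminf_n\Pr[\text{bad}]\ge1/2$ and $\limsup_n\Pr[\text{bad}]=1$;*

*(b) for each $0<\beta<1/2$, there is one with $\Pr[|x^{(2)}|\le t]=O(t^\beta)$ and $\liminf_n\Pr[\text{bad}]>0$.*

We first record the dual conditions, then prove a deterministic statement about samples, and finally choose the distributions.

**Duality.** Write networks with $|\theta_j|=1$ and $a_j\ne0$, and call $\sum_j|a_j|$ the *cost*. A neuron is *positive* or *negative* according to the sign of $a_j$.

**Lemma 1.** *Suppose $y_ix_i^{(2)}>0$ for all $i$. A max-margin network $f$ has least cost among feasible networks of all widths. There are $\alpha_i\ge0$ such that $h(\theta)=\sum_i\alpha_iy_i[\theta\cdot\tilde x_i]_+$ satisfies:*

1. *$|h(\theta)|\le|\theta|$ for all $\theta$, and $h(\theta_j)=\operatorname{sign}a_j$ for every neuron of $f$;*
2. *$y_if(x_i)=1$ whenever $\alpha_i>0$;*
3. *$a_j\theta_j^{(2)}\ge0$ for every neuron of $f$.*

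*Proof.* Let $M\subset\mathbb R^n$ be the compact convex hull of the vectors $\pm([\theta\cdot\tilde x_i]_+)_i$ with $|\theta|=1$. The least feasible cost $V$ satisfies $1/V=\max_{u\in M}\min_iy_iu_i$. This is positive because $x\mapsto x^{(2)}$ is a network. By Carathéodory's theorem, $n+1$ neurons attain $V$. Rescaling each neuron optimally turns the max-margin objective into twice the cost, so $f$ has cost $V$.

The minimax theorem gives a probability vector $\lambda$ with $\sum_i\lambda_iy_iu_i\le1/V$ on $M$. Put $\alpha=V\lambda$. Then $|h(\theta)|\le|\theta|$, and

$$V=\sum_i\alpha_i\le\sum_i\alpha_iy_if(x_i)=\sum_ja_jh(\theta_j)\le V.$$

This proves 1 and 2. Finally, $h$ is nondecreasing in $\theta^{(2)}$. If a neuron violated 3, setting its second coordinate to zero would give a vector of norm less than $1$ with $|h|\ge1$. ∎

**The construction.** Fix a small $\mu\in(0,1/100]$. Define

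$$b=\tfrac1{\sqrt2}(0,-1,1),\qquad \nu=\tfrac1{\sqrt2}(0,1,1),\qquad \kappa=\tfrac12\sqrt{3-\mu^2},\qquad c=\tfrac{1+\mu}{2\sqrt2},\qquad \ell=\tfrac{\mu}{\sqrt2\,\kappa},$$

$$z_\pm=(\pm\kappa,0,0)-\tfrac12b-\tfrac\mu2\nu=\Big(\pm\kappa,\ \tfrac{1-\mu}{2\sqrt2},\ -c\Big).$$

The vectors $z_\pm$ and $z_\pm+\mu\nu$ have norm one, and

$$z_++z_-+b=-\mu\nu.\tag{1}$$

Let $p_\pm=(\pm1,0)$ and $q=(0,1)$, so that $\tilde q=\sqrt2\,\nu$. We have

$$z_\pm\cdot\tilde p_\pm=\kappa-c>\tfrac12,\qquad z_\pm\cdot\tilde p_\mp<-1,\qquad b\cdot\tilde p_\pm=\tfrac1{\sqrt2}.\tag{2}$$

The vector $v_\pm=z_\pm+c\,\tilde p_\pm$ has third coordinate zero, and we also regard it as a vector in the plane. Its second coordinate is positive and its norm is less than $2$.

For a small $\tau>0$, let $x(t)=(t,1-\tau t^2)$. The *arc* is $\{x(t):|t|\le\ell\}$, with label $+1$. The two *segments* are $\{p_\pm+sv_\pm:0<|s|\le\tau\}$, with label $\operatorname{sign}s$.

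Consider a sample of size $n$ on these three sets. The *gap* of a segment is the interval between its largest negative and smallest positive sampled values of $s$. Let $2\delta$ be the length of the shorter gap. Call the sample *admissible* if:

- both gaps exist, and their lengths are within a factor $1+\tau$ of each other;
- $n^2\delta\le\tau^2$;
- the arc points are distinct, and one of them has $|t|\le\tau$.

**Proposition 1.** *For every $\varepsilon>0$ there are $\mu,\tau>0$ such that, for every admissible sample, every max-margin network satisfies $f(x(t))<0$ on at least a fraction $(1-\varepsilon)/2$ of $[-\ell,\ell]$.*

The proof uses the following certificate. Let $\mathcal K$ be the compact set of pairs $(\theta,\sigma)$ with $|\theta|=1$, $\sigma=(\sigma_+,\sigma_-)\in[0,1]^2$ and $\sigma_\pm\,\theta\cdot\tilde p_\pm=[\theta\cdot\tilde p_\pm]_+$. Put

$$H(\theta,\sigma)=\theta\cdot(\sigma_+z_++\sigma_-z_-)+\mu[\theta\cdot\nu]_+.$$

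**Lemma 2.** *On $\mathcal K$ we have $|H|\le1$. Moreover, $H=-1$ only if $\theta=b$, and $H=1$ only if $\theta\in\{z_\pm,\ z_\pm+\mu\nu\}$.*

*Proof.* A fractional $\sigma_\pm$ requires $\theta\cdot\tilde p_\pm=0$, and then all values in $[0,1]$ are allowed. Since $H$ is affine in $\sigma$, it suffices to check $\sigma\in\{0,1\}^2$.

- If $\sigma=(0,0)$, then $0\le H\le\mu$.
- If $\sigma=(1,0)$, then $H=\max\{\theta\cdot z_+,\ \theta\cdot(z_++\mu\nu)\}$. This equals $1$ only at those two vectors. The value $-1$ would require $\theta=-z_+$, contradicting $\theta\cdot\tilde p_+\ge0$. The case $(0,1)$ is symmetric.
- If $\sigma=(1,1)$, then $\theta^{(3)}\ge0$, and $H=\max\{\theta\cdot(z_++z_-),\ -\theta\cdot b\}$ by (1). Both $z_++z_-$ and $-b$ have first coordinate zero, second coordinate in $[0,1/\sqrt2]$ and negative third coordinate. Thus $H\le1/\sqrt2$. Also $H\ge-\theta\cdot b\ge-1$, and $H=-1$ forces $\theta=b$. ∎

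*Proof of Proposition 1.* Fix $\mu$. Take any sequence $\tau\to0$, with an admissible sample and a max-margin network $f$ for each term. We show that the lower limit of the negative fraction is at least $1/2-O(\sqrt\mu)$. The proposition follows by choosing first $\mu$ and then $\tau$ small enough. Constants in $O(\cdot)$ are absolute, $o(1)$ refers to $\tau\to0$, and all claims are for sufficiently small $\tau$.

Set $F=\delta f$. This network has least cost subject to $y_iF(x_i)\ge\delta$, and from now on $a_j$ denotes its coefficients. Take $\alpha$ and $h$ from Lemma 1, and write $\alpha(T)=\sum_{i\in T}\alpha_i$.

We use one observation twice. For a unit vector $\theta$, a difference quotient of $s\mapsto[\theta\cdot(\tilde p_\pm+sv_\pm)]_+$ over a subinterval of $[-\tau,\tau]$ equals $\sigma_\pm\,\theta\cdot v_\pm$. Here $\sigma_\pm\in[0,1]$ is the fraction of the subinterval on which the neuron is active. It equals the indicator of $\theta\cdot\tilde p_\pm>0$ unless $|\theta\cdot\tilde p_\pm|\le2\tau$. Hence

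$$\big|\sigma_\pm\,\theta\cdot\tilde p_\pm-[\theta\cdot\tilde p_\pm]_+\big|\le2\tau.\tag{3}$$

**Step 1: $F$ converges to a network with three neurons.** Define $A,B>0$ by $A(\kappa-c)=B/\sqrt2$ and $2A+B=2$. By (2), $B>1/2$. Let

$$F^\circ(x)=A[z_+\cdot\tilde x]_++A[z_-\cdot\tilde x]_+-B[b\cdot\tilde x]_+.$$

Near $p_\pm$ this equals $(Az_\pm-Bb)\cdot\tilde x$. It vanishes at $p_\pm$, and its slope along $v_\pm$ is $(Az_\pm-Bb)\cdot z_\pm=A+B/2=1$. Also,

$$z_\pm\cdot(t,1,1)=\kappa(\pm t-\ell),\qquad F^\circ(t,1)=A\kappa\,[\,|t|-\ell\,]_+.\tag{4}$$

We first bound the cost of $F$ from above. Change the two positive coefficients of $F^\circ$ by $O(\delta)$ so that it vanishes at the midpoints of the gaps. Then multiply by $1+O(\delta)$ so that both slopes are at least $1$. The result has margin at least $\delta$ at all sampled segment points. On the arc it is at least $-\tau$, because $b\cdot\tilde x(t)=\tau t^2/\sqrt2$. Adding $4\tau[x^{(2)}]_+$ makes it feasible. So $F$ has cost at most $2+o(1)$, and in particular $F$ is $3$-Lipschitz.

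For a function $\phi$, let $\Delta_\pm\phi$ be the difference quotient of $s\mapsto\phi(p_\pm+sv_\pm)$ over the gap, and define

$$\Lambda(\phi)=\sum_\pm\big(\Delta_\pm\phi-c\,\phi(p_\pm)\big)+\frac\mu{\sqrt2}\,\phi(q).$$

Feasibility gives $\Delta_\pm F\ge1/(1+\tau)$ and $F(q)\ge-O(\tau)$. It also gives $F(p_\pm)=O(\delta)$, since $F$ changes sign in each gap. By (3), a single neuron $\theta$ has $\Lambda=H(\theta,\sigma)+O(\tau)$, where $\sigma$ records its active fractions of the two gaps.

Let $\pi^+$ and $\pi^-$ put mass $|a_j|$ at the pair $(\theta_j,\sigma)$ of each positive and negative neuron, respectively. Pass to any subsequence along which both converge weakly. By (3), the limits $\pi^\pm_\infty$ are supported on $\mathcal K$. The networks converge to a limit $F_\infty$, uniformly on bounded sets, with $F_\infty(q)\ge0$ and $F_\infty(p_\pm)=0$. Therefore

$$2+\frac\mu{\sqrt2}F_\infty(q)\le\int H\,d\pi_\infty^+-\int H\,d\pi_\infty^-\le(\pi_\infty^++\pi_\infty^-)(\mathcal K)\le2.$$

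Equality holds throughout. By Lemma 2, the negative mass sits at $b$, and the positive mass sits on $z_\pm$ and $z_\pm+\mu\nu$. Of these five neurons, only $z_\pm+\mu\nu$ are nonzero at $q$. Since $F_\infty(q)=0$, they carry no mass. The equations $F_\infty(p_\pm)=0$ and the total mass $2$ now force the masses $A,A,B$.

The subsequence was arbitrary, so $F\to F^\circ$ uniformly on bounded sets. Moreover, $F$ has positive neurons $\theta_\pm\to z_\pm$, and its negative mass concentrates at $b$ with total tending to $B$.

**Step 2: Dual weight repels positive kinks.** Let $Z_\pm$ be the sum of $\alpha_iy_i\tilde x_i$ over the corresponding segment. By (2), for $\theta'$ within distance $1/4$ of $z_\pm$,

$$h(\theta')=\theta'\cdot Z_\pm+\sum_{i\in\text{arc}}\alpha_i[\theta'\cdot\tilde x_i]_+.$$

Hence, for such $\theta'$ and any set $Q$ of arc indices,

$$|\theta'|\ge\theta'\cdot\Big(Z_\pm+\sum_{i\in Q}\alpha_i\tilde x_i\Big).\tag{5}$$

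Let $\theta$ be a positive neuron within $1/8$ of $z_\pm$, and let $P$ be the set of arc indices with $\theta\cdot\tilde x_i>0$. For $Q=P$, inequality (5) is an equality at $\theta'=\theta$. Differentiating there gives

$$\theta=Z_\pm+\sum_{i\in P}\alpha_i\tilde x_i.\tag{6}$$

Let $T$ be a set of arc indices, contained in $P$ or disjoint from it, with $\alpha(T)>0$. Put $u=\sum_{i\in T}\alpha_i\tilde x_i$. Removing $T$ from $P$, or adding it to $P$, turns the right side of (6) into $\theta+w$, where $w\in\{-u,u\}$ and $\theta\cdot w=-|\theta\cdot u|$. Apply (5) at $\theta'=\theta+\lambda w$ with $\lambda=\min\{1,1/(8|u|)\}$. Since $|\theta'|\le(1+|\theta'|^2)/2$,

$$1+\lambda\,\theta\cdot w+\tfrac12\lambda^2|u|^2\ge1+(1+\lambda)\,\theta\cdot w+\lambda|u|^2.$$

Thus $|\theta\cdot u|\ge\lambda|u|^2/2$. We also have $|u|\ge\nu\cdot u\ge\sqrt2(1-\tau)\alpha(T)$. Dividing by $\alpha(T)$ gives

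$$\max_{i\in T}|\theta\cdot\tilde x_i|\ge\min\big\{(1-\tau)^2\alpha(T),\ \tfrac1{16}\big\}.\tag{7}$$

By (4), $|\theta_+\cdot\tilde x_i|\le\sqrt2\mu+o(1)<1/16$ on the arc. Applying (7) to $\theta_+$, with $T=P$ and then its complement, yields

$$\alpha(\text{arc})\le3\mu.\tag{8}$$

**Step 3: Every positive neuron is close to $z_+$ or $z_-$.** Step 1 does not give this, because it says nothing about neurons with tiny coefficients.

By (6) for $\theta_\pm$ and (8), $Z_\pm=z_\pm+O(\mu)$. Write $Z_\pm=\eta_\pm v_\pm-c_\pm\tilde p_\pm$, where $\eta_\pm=\sum\alpha_i|s_i|$ and $c_\pm=-\sum\alpha_iy_i$ are sums over the segment. Comparing second and third coordinates gives $\eta_\pm=1+O(\mu)$ and $c_\pm=c+O(\mu)$.

For a unit vector $\theta$, the contribution of the segment to $h(\theta)$ is

$$\sum_i\alpha_i|s_i|\,\frac{[\theta\cdot\tilde x_i]_+-[\theta\cdot\tilde p_\pm]_+}{s_i}-c_\pm[\theta\cdot\tilde p_\pm]_+=\eta_\pm\sigma_\pm\,\theta\cdot v_\pm-c_\pm[\theta\cdot\tilde p_\pm]_+.$$

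Here $\sigma_\pm$ is a weighted average of active fractions, so it satisfies (3). Together with (8), this gives

$$h(\theta)=\theta\cdot(\sigma_+z_++\sigma_-z_-)+O(\mu).$$

Suppose $h(\theta)=1$, and assume by symmetry that $\sigma_+\ge\sigma_-$. By (3), $\sigma_-\,\theta\cdot\tilde p_\pm\ge-2\tau$ for both signs, so $\sigma_-\theta^{(3)}\ge-2\tau$. It follows that

$$1-O(\mu)\le(\sigma_+-\sigma_-)\,\theta\cdot z_++\sigma_-\,\theta\cdot(z_++z_-)\le1-\sigma_-+\frac{\sigma_-}{\sqrt2}+O(\tau).$$

Hence $\sigma_-=O(\mu)$ and $\theta\cdot z_+\ge1-O(\mu)$. So every positive neuron lies within $C\sqrt\mu$ of $z_+$ or $z_-$, for an absolute constant $C$. We take $\mu$ small enough that $C\sqrt\mu\le1/8$. Then (7) holds for all positive neurons.

**Step 4: The negative neuron sees a fixed amount of dual weight.** On the ball of radius $1/4$ around $b$, (2) gives

$$h(\theta)=\theta\cdot(Z_++Z_-)+\sum_{i\in\text{arc}}\alpha_i[\theta\cdot\tilde x_i]_+,$$

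which is convex. Two distinct negative neurons in this ball would have a midpoint of norm less than $1$ with $h\le-1$. So, after merging duplicates, the ball contains exactly one negative neuron $\theta_0$. By Step 1, $\theta_0\to b$ and its coefficient tends to $-B$.

The convex function $h(\theta)+|\theta|$ is minimized at $\theta_0$. Therefore

$$\theta_0=-Z_+-Z_--\sum_{i\in\text{arc}}\chi_i\alpha_i\tilde x_i,$$

where $\chi_i\in[0,1]$, and $\chi_i=0$ if $\theta_0\cdot\tilde x_i<0$. Let $G$ be the set of arc indices with $\alpha_i>0$ and $\theta_0\cdot\tilde x_i\ge0$. Add (6) for $\theta_+$ and $\theta_-$, and use $0<\nu\cdot\tilde x_i\le\sqrt2$. This gives $\nu\cdot(\theta_0+\theta_++\theta_-)\ge-\sqrt2\,\alpha(G)$. By (1), the left side tends to $-\mu$. Thus

$$\alpha(G)\ge\mu/\sqrt2-o(1)=\kappa\ell-o(1).\tag{9}$$

**Step 5: Dual weight becomes misclassified length.** Let $g(t)=F(x(t))$. Cut $(-1,1)$ at all zeros of the functions $t\mapsto\theta\cdot\tilde x(t)$, with $\theta$ a positive neuron. By (7), no point of $G$ lies on a cut. Let $I=(t_L,t_R)$ be one of the resulting intervals.

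By Step 3, these functions have slope at most $\kappa+C\sqrt\mu+2\tau$ in absolute value. Put $K=(\kappa+C\sqrt\mu+2\tau)/(1-\tau)^2$. By (7) and (8), every nonempty set $T$ of points of $G$ in $I$ satisfies

$$\max_{i\in T}(t_i-t_L)\ge\frac{\alpha(T)}K,\qquad\max_{i\in T}(t_R-t_i)\ge\frac{\alpha(T)}K.\tag{10}$$

At an endpoint equal to $\pm1$, this follows from (8) alone.

By part 3 of Lemma 1, $\theta\cdot\tilde x(t)$ is concave in $t$ for positive neurons and convex for negative ones. Positive neurons do not change activation on $I$. So every neuron contributes a concave term to $g$ on $I$.

The function $\theta_0\cdot\tilde x(t)$ has second difference $2|\theta_0^{(2)}|\tau r^2$ at step $r$. At a point of $G$ it is nonnegative, so the second difference of its positive part is at least as large. Since $\sqrt2B>1/2$, we obtain

$$g(t_i-r)+g(t_i+r)\le2\delta-\tfrac12\tau r^2\qquad\text{for }i\in G,\ [t_i-r,t_i+r]\subset I.\tag{11}$$

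Here we used $g(t_i)=\delta$. Set $\rho=3\sqrt{\delta/\tau}$. The right side of (11) is negative at $r=\rho$, and admissibility gives $n\rho\le3\sqrt\tau$.

Now let $T$ be the set of all points of $G$ in $I$, and suppose it is nonempty. It has at most two elements. Indeed, three would make the concave function $g$ constant around the middle one, contradicting (11). Write them as $t_1\le t_2$, with equality if there is only one. We claim that $g<0$ on a subset of $I$ of length at least $\alpha(T)/K-2\rho$.

*Case $t_2-t_1\ge\rho$.* Concavity gives $g(t_1+\rho)\ge\delta$. If $t_1-\rho>t_L$, then (11) gives $g(t_1-\rho)<0$, and concavity gives $g<0$ on $(t_L,t_1-\rho]$. In any event, by (10), the negative set to the left of $t_1$ has length at least $\alpha_1/K-\rho$. The same argument to the right of $t_2$ gives $\alpha_2/K-\rho$.

*Case $t_2-t_1<\rho$.* We may assume $\alpha(T)/K>2\rho$. By (10), both endpoints of $I$ are at distance at least $\alpha(T)/K-\rho>\rho$ from $t_1$. By (11), $g$ is negative at $t_1-\rho$ or at $t_1+\rho$. By concavity it stays negative from there to the corresponding endpoint. This proves the claim.

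Sum the claim over the at most $n$ intervals that meet $G$. By (9), the set $\{t\in(-1,1):g(t)<0\}$ has length at least $\kappa\ell/K-o(1)$. By Step 1 and (4), its part outside $[-\ell,\ell]$ has length $o(1)$. It therefore covers at least a fraction

$$\frac{\kappa}{2(\kappa+C\sqrt\mu)}-o(1)$$

of $[-\ell,\ell]$. ∎

*Proof of Theorem 3.* Take $\mu,\tau$ from Proposition 1. With probability $1-\varepsilon$, draw $x(t)$ with $t$ uniform on $[-\ell,\ell]$. Otherwise choose one of the two segments uniformly, and draw $s$ from a law specified below. On an admissible sample, every max-margin network has error at least $(1-\varepsilon)^2/2\ge1/2-\varepsilon$. The third admissibility condition holds with probability tending to one.

**Number of linear regions.** Suppose $f$ has $R$ linear regions. A nonzero affine function vanishes at most twice on the arc. Each component of $\{t\in[-\ell,\ell]:f(x(t))<0\}$, except possibly the first, begins at a zero of a nonzero affine piece. So there are at most $2R+1$ components, and none contains a sample point.

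Rescale the arc parameter to $[0,1]$. With probability tending to one, there are $m\ge n/2$ arc points, and their squared spacings sum to at most $3/m$. The latter follows from the law of large numbers, since uniform spacings are normalized independent exponentials. Cauchy–Schwarz now gives $1/4\le\sqrt{3(2R+1)/m}$. Hence $R\ge n/200$ for large $n$. It remains to bound the probability of the first two admissibility conditions.

**Part (a).** Let $q_k=2^{-4^k}$ and $\delta_k=\tau q_{k+3}$. For each $k\ge1$, give the two *level-$k$ atoms* $s=\delta_k$ and $s=-\delta_{k+2}$ probability proportional to $q_k$.

Suppose $q_k^{-2}\le n<q_{k+1}^{-2}$. Then $nq_k\to\infty$ and $n\sum_{j\ge k+2}q_j\to0$. With probability tending to one, both segments contain both level-$k$ atoms and no atom of level above $k+1$. Each gap then has right endpoint $\delta_k$ or $\delta_{k+1}$, and left endpoint of size at most $\delta_{k+2}=o(\delta_{k+1})$. Also $n^2\delta\le\tau q_{k+3}/q_{k+2}\to0$.

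So the conditions hold unless exactly one segment contains $s=\delta_{k+1}$. Let $r\to0$ be the probability of drawing this atom on a given segment. The exceptional event has probability

$$2(1-r)^n-2(1-2r)^n\le\tfrac12+2\big((1-r)^{2n}-(1-2r)^n\big)\le\tfrac12+2nr^2(1-r)^{2n-2}=\tfrac12+O(r).$$

At $n=q_k^{-2}$ we have $nr\to0$, so its probability tends to zero.

**Part (b).** Take $s$ symmetric, with $\Pr[|s|\le t]=(t/\tau)^\beta$ for $t\le\tau$. Consider the event that, on each of the four half-segments, the smallest $|s|$ lies in $[n^{-1/\beta},(1+\tau)n^{-1/\beta}]$. By the Poisson limit for multinomial counts, its probability tends to a positive constant. On this event the gaps are within a factor $1+\tau$, and $n^2\delta\to0$ because $\beta<1/2$. ∎

### A.2 Proof of Theorem 2 on linear classifiers

**Theorem 4 (full form of Theorem 2).**

*(a) For $\beta\ge1$, $\sup_{\mathcal D\in\mathcal P_\beta}\mathbb E L(\hat w)=\Theta(n^{-(\beta-1)/(\beta+1)})$, with constants depending only on $\beta$.*

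*(b) For $\beta\ge1$ and every fixed $\mathcal D\in\mathcal P_\beta$, $\mathbb EL(\hat w)\to0$.*

*(c) For $0<\beta<1$ and $0<\varepsilon<1$, some $\mathcal D\in\mathcal P_\beta$ has $\liminf_n\mathbb EL(\hat w)\ge1-\varepsilon$.*

**Remark.** At $\beta=1$ the SVM is consistent for each distribution, but not uniformly over the class.

*Proof.* Write $z=yx$ and $\gamma=\langle w^\star,z\rangle$. The SVM and its error depend only on the signed vectors $z$. For the lower bounds we specify the law of $z$, and take $y$ to be an independent random sign.

**Leave-one-out inequalities.** Let $w=\sum_i\alpha_iz_i$ be the SVM on $m=n+1$ points. Here $\alpha\ge0$ maximizes $\Phi(\alpha)=\sum_i\alpha_i-\frac12\|\sum_i\alpha_iz_i\|^2$. Let $w_{-i}$ be the SVM without point $i$, and let $E=\{i:\langle w_{-i},z_i\rangle\le0\}$. By exchangeability, $\mathbb EL(\hat w)=\mathbb E|E|/m$.

Take $i\in E$, and any $\alpha'\ge0$ with $\alpha'_i=0$ whose support lies in that of $\alpha$. The vector $w_{-i}$ is the least-norm point of a convex set containing $w$. With weak duality, this gives

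$$1\le\|w-w_{-i}\|^2\le\|w\|^2-\|w_{-i}\|^2\le2\Phi(\alpha)-2\Phi(\alpha')=\Big\|\sum_j(\alpha_j-\alpha'_j)z_j\Big\|^2.$$

The equality holds because the partial derivatives of $\Phi$ at $\alpha$ vanish on the support of $\alpha$. Deleting the weight $\alpha_i$, or moving it to another support vector, gives

$$\alpha_i\ge1,\qquad\alpha_i\|z_i-z_j\|\ge1\quad\text{for all } j\in E\setminus\{i\}.\tag{12}$$

Since $w^\star/\gamma_{\min}$ is feasible, where $\gamma_{\min}=\min_i\gamma_i$, we also have

$$\sum_i\alpha_i\gamma_i=\langle w,w^\star\rangle\le\|w\|\le1/\gamma_{\min}.\tag{13}$$

**Upper bound in (a).** This is trivial for $\beta=1$, so let $\beta>1$. By (12) and (13), for every $t>0$,

$$|E|\le\#\{i:\gamma_i\le t\}+\frac1{t\gamma_{\min}}.$$

Moreover,

$$\mathbb E[1/\gamma_{\min}]\le\int_0^\infty\min\{1,m(8/s)^\beta\}\,ds=\frac{8\beta}{\beta-1}m^{1/\beta}.$$

Thus $\mathbb EL(\hat w)\le(8t)^\beta+\frac{8\beta}{\beta-1}m^{1/\beta-1}/t$. Take $t=m^{-(\beta-1)/(\beta(\beta+1))}$.

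**Proof of (b).** Only $\beta=1$ remains. Fix $K,M,t>0$. With probability at least $1-8/K$ we have $1/\gamma_{\min}\le Km$. On this event, (13) shows that at most $Km/(tM)$ indices have both $\gamma_i>t$ and $\alpha_i>M$.

By separability, finitely many sets of diameter less than $1/M$ cover all but mass $1/K$ of the law of $z$. By (12), each of them contains at most one point with $i\in E$ and $\alpha_i\le M$. Hence

$$\limsup_n\mathbb EL(\hat w)\le\frac9K+8t+\frac K{tM}.$$

Let $M\to\infty$, then $t\to0$ and $K\to\infty$.

**Lower bound in (a).** Let $u,v,e_1,\dots,e_{2n}$ be orthonormal, with $w^\star=u$. Put $\delta=n^{-1/\beta}$ and $t=\frac1{13}n^{-(\beta-1)/(\beta(\beta+1))}$. Let

$$z=\begin{cases}\delta(u+v)&\text{with probability }1/n\quad\text{(hard)},\\ t(u-2v)+e_J/2&\text{with probability }t^\beta\quad\text{(easy)},\\ u&\text{otherwise},\end{cases}$$

where $J$ is uniform on $\{1,\dots,2n\}$. For large $n$ we have $\delta<t$ and $\|z\|\le1$. Since $1/n=\delta^\beta$, this law belongs to $\mathcal P_\beta$.

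Let $k$ be the number of distinct easy points in the sample. By Markov's inequality, with probability at least $1-1/e-1/4>1/3$, the hard point is sampled and $k\le4nt^\beta$. On this event, $kt\delta\le4\cdot13^{-\beta-1}<1/36$.

Let $w_u,w_v$ be the coordinates of $\hat w$ along $u,v$. Let $a$ be the total multiplier of the easy points, and $a'$ that of the point $u$. Then

$$w_u+w_v\ge1/\delta,\qquad w_u-w_v=3at+a'\ge0.$$

So $w_u\ge1/(2\delta)>1$, which forces $a'=0$. An unseen easy point has score $s_0=t(w_u-2w_v)$. A seen one with total multiplier $\alpha_j$ has score $s_0+\alpha_j/4$.

If $s_0\ge0$, complementary slackness gives $\alpha_j\le4$, so $a\le4k$. But then

$$s_0/t=\tfrac32(w_u-w_v)-\tfrac12(w_u+w_v)\le18kt-\frac1{2\delta}<0,$$

a contradiction. Thus every unseen easy point is misclassified. At least half of the easy points are unseen, so $\mathbb EL(\hat w)\ge t^\beta/6$.

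**Proof of (c).** To obtain one distribution for all $n$, we index the memorization coordinates by a binary tree. Let $u$, $v$ and the vectors $e_c$, for nonempty finite binary strings $c$, be orthonormal. For an infinite binary string $\omega$ with prefixes $\omega|l$, put

$$\xi(\omega)=\sum_{l\ge1}\sqrt{\lambda_l}\,e_{\omega|l},\qquad\lambda_l=\frac1{4l^2}.$$

Then $\|\xi(\omega)\|^2<1/2$. With probability $\varepsilon$, draw a hard point $z=s(u+v)$, where $\Pr[s\le t]=(2t)^\beta$ on $(0,1/2]$. Otherwise draw an easy point $z=(u-2v)/4+\xi(\omega)$, with $\omega$ uniform. This law belongs to $\mathcal P_\beta$, with $w^\star=u$.

Let $\delta$ be the smallest sampled $s$. Since $\beta<1$, with probability tending to one we have $\delta\le1/(n\log^4n)$, and the sample contains an easy point. Work on this event.

Let $a$ be the total multiplier of the easy points, and let $s_0=(w_u-2w_v)/4$. Now $w_u-w_v=3a/4$ and $w_u+w_v\ge1/\delta$, so $s_0\le9a/32-1/(8\delta)$. The constraint at an easy point gives $1\le s_0+a/2$. Together these imply $a\ge1/(8\delta)$.

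Let $\alpha(c)$ be the total multiplier of the easy points whose strings extend $c$. The easy point $\omega$ has score $s_0+\sum_l\lambda_l\alpha(\omega|l)$. For a string $c$ of length $k\ge0$ with $\alpha(c)>0$, define

$$D(c)=1-s_0-\sum_{l=1}^k\lambda_l\alpha(c|l),\qquad\rho_k=\sum_{l>k}\lambda_l2^{k-l}.$$

Each support vector $\omega_i$ extending $c$ has score $1$, so $D(c)=\sum_{l>k}\lambda_l\alpha(\omega_i|l)$. Average this identity with weights $\alpha_i/\alpha(c)$ and apply Cauchy–Schwarz:

$$D(c)=\sum_{l>k}\lambda_l\sum_{\substack{c'\text{ extends }c\\|c'|=l}}\frac{\alpha(c')^2}{\alpha(c)}\ge\alpha(c)\rho_k.$$

For $k\ge1$ we have $\lambda_k+\rho_k=2\rho_{k-1}$. The parent $c^-$ of $c$ therefore satisfies

$$D(c^-)=D(c)+\lambda_k\alpha(c)\le\frac{2\rho_{k-1}}{\rho_k}D(c).$$

So $2^kD(c)/\rho_k$ is nondecreasing along the path from the root, where it is at least $a$. Hence

$$D(c)\ge a2^{-k}\rho_k\ge a2^{-k-1}\lambda_{k+1}.$$

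A fresh easy point $\omega$ has score $1-D(c)$, where $c$ is its longest prefix with $\alpha(c)>0$. Let $N=\lceil\log_2(n\log n)\rceil$. This prefix has length less than $N$, except on a set of strings of measure at most $n2^{-N}\le1/\log n$. Outside that set,

$$D(c)\ge\frac{2^{-N}\lambda_N}{8\delta}=\Omega(\log n),$$

so the score is negative for large $n$. Thus $L(\hat w)\ge(1-\varepsilon)(1-1/\log n)$ with probability tending to one. ∎
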